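# Tight Bounds on the Bias of Jensen-Shannon Alignment in Multiclass Local Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally calibrated classifier predicts the class frequencies found near each input. Barbera et al. (2025) pursue this goal by minimizing the Jensen-Shannon distance to kernel estimates of those frequencies. However, their consistency guarantee is asymptotic. In this work, we determine the worst-case $\ell_1$ error of the prediction that minimizes the expected loss, given $C$ classes and $k$ i.i.d. neighbor labels. First, we show that the error is $\Theta(\min\{1,C/k\})$ with equal weights, and that no label-independent weights improve this order. Second, for $C$ above a constant, we extend the lower bound to every frequency estimator that preserves the mass of a dominant class up to that order. An example shows that this condition cannot be dropped. Finally, we prove that the Euclidean distance with equal weights has error $\Theta(1/k)$ for every $C$, which is optimal over all metrics and label-independent weights. This follows from a multinomial mean-median inequality: every geometric median of a multinomial vector lies within an absolute constant of its mean in $\ell_1$.

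## 1 INTRODUCTION

Predicted probabilities are often used to assess rare outcomes, so they should be reliable for every class and in every region of the input space. Barbera et al. (2025) formalize this requirement as *multiclass local calibration*. Their LoCal Nets minimize an *alignment term*: the Jensen-Shannon distance between a prediction and a kernel average of neighboring labels.

Their Theorem 4 shows that this term has the correct limit when the kernel estimate is consistent. They identify finite samples as a limitation, and suggest adaptive kernels and learned similarities as remedies. The limitation can persist with unlimited data, since an estimate formed within a training batch uses a bounded number of labels.

*Example.* Suppose that one diagnosis has frequency 10% throughout a region, and that many rare diagnoses share the other 90% equally. Every kernel average of labels from this region is unbiased. Nevertheless, once the number of classes exceeds a constant multiple of the batch size, the prediction minimizing the expected alignment term gives the first diagnosis more than 90% (Theorem 1).

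Hence, we ask how many neighbors alignment needs, and whether a better kernel, estimator or metric can reduce that number.

**Our Contributions.** We study minimizers of the expected loss with $C$ classes and $k$ i.i.d. neighbor labels (Section 4).

(i) In Section 5 we prove an $\Omega(\min\{1,C/k\})$ lower bound on their worst-case $\ell_1$ error, for all label-independent weights.

(ii) In Section 6 we extend it, for $C$ above a constant, to all estimators that satisfy a condition we call faithfulness. We also construct an estimator that escapes the bound.

(iii) In Section 7 we prove a matching upper bound for equal weights. The triangle-inequality argument of Barbera et al. yields only $O(\sqrt{C/k})$.

(iv) In the same section we show that the Euclidean distance with equal weights attains $O(1/k)$, the best order for any metric with label-independent weights.

## 2 RELATED WORK

**Local Calibration.** Luo et al. (2022) introduce a kernel-based local calibration error for confidence scores. Barbera et al. (2025) give the multiclass definition and the loss studied here. Their consistency theorem concerns the value of the loss for fixed $C$. In contrast, we locate its minimizers uniformly in $C$ and $k$.

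**Losses with Sampled Targets.** The closest negative result is that of Bellemare et al. (2017, Theorem 1). They show that the expected sample Wasserstein loss for a Bernoulli law can have a wrong, even deterministic, minimizer. Our Proposition 1 restates this phenomenon for arbitrary metrics. Frongillo et al. (2022) characterize the divergences that losses on finitely many samples can implement exactly. These works identify when bias occurs, whereas we obtain its order in the number of classes.

**Jensen-Shannon Estimation.** Nielsen (2020) studies the computation of Jensen-Shannon centroids. Corander et al. (2021) prove that minimum Jensen-Shannon and maximum likelihood estimation are asymptotically equivalent. Their estimator fits one large sample, while alignment averages a loss over many small ones.

**Means and Medians.** A binomial median is within $\ln2$ of the mean (Hamza, 1995). Theorem 5 extends this to multinomials, with an unspecified constant. Minsker and Strawn (2023) bound the Euclidean distance between mean and geometric median, with refinements for absolutely continuous laws. We need the $\ell_1$ norm and lattice laws. Lemma 1 uses normal approximation to locate a median, an idea that appears in Minsker and Strawn (2017).

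## 3 BACKGROUND

**Definitions.** Let $C\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^C$, with vertices $e_1,\dots,e_C$. Neighbor labels $Y_1,Y_2,\dots$ are i.i.d. with law $p\in\Delta$.

A *$k$-label target* is a $\Delta$-valued function $T$ of $Y_1,\dots,Y_k$ and independent randomness. A *kernel target* is a finite sum $T=\sum_jw_je_{Y_j}$, where $w$ is a random probability vector independent of the labels. Equal weights give $\theta_k=k^{-1}\sum_{j\le k}e_{Y_j}$.

**Metrics.** For nonnegative vectors $q,t$, let
$$D(q,t)=\sum_c\varphi(q_c,t_c),\qquad \varphi(x,y)=x\log_2\frac{2x}{x+y}+y\log_2\frac{2y}{x+y}.$$
We write $d_{\rm JS}=\sqrt D$. This is the Jensen-Shannon distance up to a constant factor, which does not affect minimizers. The Euclidean distance is $d_2$.

More generally, a function $\varphi$ on $[0,\infty)^2$ is *admissible* if it is continuous, convex, symmetric and homogeneous of degree one, with $\varphi(1,1)=0$, $\varphi(1,0)=1$, and $\varphi(\cdot,1)$ strictly convex. The associated divergences $D_\varphi(q,t)=\sum_c\varphi(q_c,t_c)$ include the Jensen-Shannon, squared Hellinger and Le Cam divergences.

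## 4 DEFINING THE ALIGNMENT ERROR

We isolate the error caused by the loss by allowing unrestricted predictions and exact optimization.

**Definition 1 (Alignment Error).** A *fit* for a loss $d$, a target $T$ and a law $p$ is a minimizer of $q\mapsto\mathbb E_p\,d(q,T)$ over $\Delta$. The *alignment error* is
$$\operatorname{Err}(d,T)=\sup\{\|q-p\|_1:\ p\in\Delta,\ q\text{ is a fit for }d,T,p\}.$$

Lower bounds on this quantity apply to the population objective of LoCal Nets. Take labels with law $p$, independent of the inputs. For any fixed representation and kernel, the estimate formed from the other $k$ examples of a batch is a kernel target. The second term of their objective does not involve the predictions, so an optimal unrestricted prediction is a fit. Meanwhile, the class frequencies equal $p$ in every region.

Upper bounds apply to arbitrary data. At an input $\mathbf x$, draw $k$ neighbors with replacement from a reference set, with probabilities proportional to their kernel weights. Their labels are i.i.d., and their law is the full kernel estimate at $\mathbf x$. Fits to $\theta_k$ are therefore locally calibrated with tolerance $\operatorname{Err}(d,\theta_k)$, in the sense of Definition 1 of Barbera et al.

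A standard majority argument gives a baseline.

**Proposition 1 (Baseline for All Metrics).** *For every metric $d$ on $\Delta$ and every kernel target $T$ on $k$ labels,*
$$\operatorname{Err}(d,T)\ge2(1-2^{-1/k})\ge1/k.$$

The proof is in Appendix B.1.

## 5 LOWER BOUNDS FOR KERNEL TARGETS

Proposition 1 uses neighborhoods that usually contain no rare label. The next result only requires each individual rare class to be usually absent, which gains a factor of $C$.

**Theorem 1 (Erasure of Rare Classes).** *Fix an admissible $\varphi$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. There is $\eta=\eta(\varphi,\alpha,\delta)>0$ with the following property. Let $T$ be a kernel target whose $k$ largest weights have expected sum at least $1-\eta$, and let*
$$p=\Big(1-a,\frac a{C-1},\dots,\frac a{C-1}\Big),\qquad 0<a\le\min\Big\{1-\delta,\ \frac{\eta(C-1)}k\Big\}.$$
*Then every fit $q$ for the loss $D_\varphi^\alpha$ satisfies $1-q_1<\delta a$.*

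The proof is in Appendix B.2. Taking $\delta=1/2$ gives $\operatorname{Err}(d_{\rm JS},T)=\Omega(\min\{1,C/k\})$. For kernel targets on $k$ labels, the error tends to its largest possible value, $2$, as $C/k\to\infty$. Removing the square root from the loss does not help, since $\alpha=1$ is allowed.

## 6 LOWER BOUNDS FOR GENERAL TARGETS

One might compensate by smoothing the target, or by letting the weights depend on the labels. We now cover such corrections. Let $r=\min\{1,C/k\}$.

**Definition 2 (Faithful Target).** Let $L\ge1$. A $k$-label target is *$L$-faithful* if, for every $p$ and every class $c$,
$$p_c\ge1-r/4\quad\Longrightarrow\quad\mathbb E_p[1-T_c]\le\min\{1/2,\,Lr\}.$$

Every target whose coordinatewise bias is at most $r/4$ is $1$-faithful. Add-$\beta$ smoothing is $(1+\beta)$-faithful when $k\ge\max\{1,4\beta\}C$.

**Theorem 2 (Lower Bound for Faithful Targets).** *For every $L\ge1$ there are $\kappa_L>0$ and $C_L$ such that, for all $C\ge C_L$ and $k\ge1$, every $L$-faithful $k$-label target satisfies*
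$$\operatorname{Err}(d_{\rm JS},T)\ge\kappa_L\min\{1,C/k\}.$$

The proof is in Appendix B.3. Its idea is that a target cannot distinguish an unobserved rare class from an impossible one. Little smoothing erases the former, while more smoothing draws predicted mass to the latter.

Some restriction on the target is necessary.

**Theorem 3 (An Unfaithful Target).** *For $k\le C$, there is a randomized $k$-label target with*
$$\operatorname{Err}(d_{\rm JS},T)=O\big((\ln C/k)^{1/6}\big).$$

The proof is in Appendix B.4. When $\ln C\ll k\le C$, this error vanishes although $r=1$. The target puts almost all its mass on a uniformly random class, so it no longer estimates local frequencies. Its small remaining mass makes the loss imitate cross-entropy.

## 7 MATCHING UPPER BOUNDS

We first show that equal weights attain the order in Theorems 1 and 2.

**Theorem 4 (Jensen-Shannon Alignment).** *There is an absolute constant $K$ such that $\operatorname{Err}(d_{\rm JS},\theta_k)\le KC/k$ for all $C$ and $k$.*

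The proof is in Appendix B.5. It shows that a fit cannot both overestimate one expected count and underestimate another by more than a constant.

The factor $C$ disappears under a different metric.

**Theorem 5 (Multinomial Mean-Median Inequality).** *There is an absolute constant $K$ such that, for all $C,k,p$ and $N\sim\operatorname{Multinomial}(k,p)$, every minimizer $q$ of $\mathbb E\|N-q\|_2$ satisfies*
$$\|q-kp\|_1\le K.$$
*Equivalently, $\operatorname{Err}(d_2,\theta_k)\le K/k$.*

The proof is in Appendix B.6. Combining Proposition 1 with Theorems 1, 4 and 5 gives both optimal rates.

**Corollary 1 (Optimal Alignment Error).** *Let $T$ range over kernel targets on $k$ labels, and $d$ over metrics on $\Delta$. With absolute constants,*
$$\inf_T\operatorname{Err}(d_{\rm JS},T)=\Theta(\min\{1,C/k\}),\qquad\inf_{d,T}\operatorname{Err}(d,T)=\Theta(1/k).$$

Thus, a small worst-case tolerance $\varepsilon$ takes $\Theta(C/\varepsilon)$ neighbors under the Jensen-Shannon distance and $\Theta(1/\varepsilon)$ under the best metric.

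## 8 CONCLUSIONS AND FUTURE WORK

**Conclusion.** We determined the order of the worst-case bias of Jensen-Shannon alignment with kernel targets. Label-independent changes to the kernel cannot remove its linear dependence on the number of classes, whereas the Euclidean distance does. If a metric is not required, cross-entropy and squared error have fit $\mathbb ET$ (Banerjee et al., 2005), and so have no alignment error for kernel targets.

**Limitations and Future Work.** Our results concern unrestricted minimizers of the expected loss. They do not describe early stopping or limited network capacity, and our constants do not support numerical predictions for particular benchmarks. The best constant in Theorem 5, and its extension to unequal weights, remain open.

## References

Banerjee, A., Guo, X., and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*, 51.

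Barbera, C., Perini, L., De Toni, G., Passerini, A., and Pugnana, A. (2025). Multiclass local calibration with the Jensen-Shannon distance. arXiv:2510.26566. AISTATS 2026.

Bellemare, M. G., Danihelka, I., Dabney, W., Mohamed, S., Lakshminarayanan, B., Hoyer, S., and Munos, R. (2017). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Corander, J., Remes, U., and Koski, T. (2021). On the Jensen-Shannon divergence and the variation distance for categorical probability distributions. *Kybernetika*, 57.

Endres, D. M. and Schindelin, J. E. (2003). A new metric for probability distributions. *IEEE Trans. Inf. Theory*, 49.

Frongillo, R., Kimpara, D., and Waggoner, B. (2022). Proper losses for discrete generative models. arXiv:2211.03761.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38.

Hamza, K. (1995). The smallest uniform upper bound on the distance between the mean and the median of the binomial and Poisson distributions. *Statist. Probab. Lett.*, 23.

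Luo, R. et al. (2022). Local calibration: metrics and recalibration. *UAI*.

Minsker, S. and Strawn, N. (2017). Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

Minsker, S. and Strawn, N. (2023). The geometric median and applications to robust mean estimation. arXiv:2307.03111.

Nielsen, F. (2020). On a generalization of the Jensen-Shannon divergence and the Jensen-Shannon centroid. *Entropy*, 22.

## A General Assumptions and Tools

### A.1 Notation

Auxiliary symbols are local to each proof. Constants in $O(\cdot)$ are absolute unless subscripted. The symbol $\kappa$ denotes a positive absolute constant that may change between occurrences. For vectors, $|\cdot|$ is the Euclidean norm and $x(A)=\sum_{c\in A}x_c$.

### A.2 Divergences

An admissible $\varphi$ is subadditive, so $0\le\varphi(x,y)\le|x-y|$. Define the *overlap*
$$\psi(x,y)=x+y-\varphi(x,y).$$
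It is continuous, concave, homogeneous and nonnegative, and it vanishes on the axes. Hence it is nondecreasing and subadditive in each argument separately. Jensen's inequality gives
$$\sum_c\mathbb E\,\psi(x_c,y_c)\le\psi\Big(\sum_c\mathbb Ex_c,\ \sum_c\mathbb Ey_c\Big).\tag{1}$$

For Jensen-Shannon,
$$\psi(x,y)=x\log_2(1+y/x)+y\log_2(1+x/y),\qquad\partial_x\psi=\log_2(1+y/x).$$
With either binary or natural logarithms, Pinsker's inequality and subadditivity give
$$\frac{(x-y)^2}{2(x+y)}\le\varphi(x,y)\le|x-y|.\tag{2}$$
Moreover, $\sqrt\varphi$ is a metric on $[0,\infty)$ (Endres and Schindelin, 2003). Therefore $\sqrt D$ is a metric on $[0,\infty)^C$.

### A.3 Normal Approximation

Let $F$ be the distribution function of a sum of independent centered real variables $X_j$, with total variance $\sigma^2>0$. Put $\beta=\sum_j\mathbb E|X_j|^3$. The Berry-Esseen theorem and its $L^1$ version (see Goldstein, 2010) state that
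$$\sup_t|F(t)-\Phi(t/\sigma)|=O(\beta/\sigma^3),\qquad\int|F(t)-\Phi(t/\sigma)|\,dt=O(\beta/\sigma^2).\tag{3}$$

## B Proofs

### B.1 Proof of Proposition 1

If $p_1>2^{-1/k}$, then $\pi=\Pr(T=e_1)>1/2$. For $q\ne e_1$, the triangle inequality gives
$$\mathbb E[d(q,T)-d(e_1,T)]\ge(2\pi-1)\,d(q,e_1)>0.$$
The fit is therefore $e_1$, with error $2(1-p_1)$. Let $p_1\downarrow2^{-1/k}$, and use $2^{-x}\le1-x/2$ on $[0,1]$. ∎

### B.2 Proof of Theorem 1

Suppose that $b=1-q_1\ge\delta a$. We show that $e_1$ has smaller expected loss than $q$. Put
$$\tau=1-T_1,\qquad V=\sum_{c\ge2}\psi(q_c,T_c),\qquad D_0=D_\varphi(e_1,T)=\varphi(1,1-\tau)+\tau\le2\tau.$$
Let $s(\tau)=\varphi(2,1-\tau)-\varphi(1,1-\tau)$. This function is continuous and at most $1$. For $\tau<1$, strict convexity gives $s(\tau)<\varphi(3,1-\tau)-\varphi(2,1-\tau)\le1$.

Convexity also gives $\varphi(1,1-\tau)-\varphi(1-b,1-\tau)\le b\,s(\tau)$. Since $D_\varphi(q,T)=\varphi(1-b,1-\tau)+b+\tau-V$, subadditivity of $x^\alpha$ yields
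$$D_\varphi(q,T)^\alpha+V^\alpha\ge\big(D_0+b(1-s(\tau))\big)^\alpha.\tag{4}$$

**Step 1. The gain from erasure.** We have $\mathbb E\tau=a$, so the event $\tau\le a/(1-\delta/2)$ has probability at least $\delta/2$. On it, $D_0\le4a\le4b/\delta$ and $\tau\le(1-\delta)/(1-\delta/2)<1$. The latter implies $1-s(\tau)\ge g$ for some $g=g(\varphi,\delta)>0$.

Outside this event, the right side of (4) is still at least $D_0^\alpha$. Concavity of $x^\alpha$ gives
$$\mathbb ED_\varphi(q,T)^\alpha-\mathbb ED_0^\alpha\ge b^\alpha\,\frac\delta2\big[(4/\delta+g)^\alpha-(4/\delta)^\alpha\big]-(\mathbb EV)^\alpha.\tag{5}$$

**Step 2. The overlap is small.** Let $I_c$ indicate that class $c$ occurs among the $k$ heaviest neighbors, with ties broken by index. Let $T'_c$ be the weight it receives from the other neighbors. Then
$$\psi(q_c,T_c)\le\psi(I_cq_c,T_c)+\psi(q_c,T'_c).$$
Independence of weights and labels gives $\mathbb EI_c\le ka/(C-1)\le\eta$ for $c\ge2$, and $\sum_{c\ge2}\mathbb ET'_c\le\eta a$. By (1),
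$$\mathbb EV\le\psi(\eta b,a)+\psi(b,\eta a)\le b\,[\psi(\eta,1/\delta)+\psi(1,\eta/\delta)].$$
The bracket tends to zero with $\eta$. Thus (5) is positive for small enough $\eta(\varphi,\alpha,\delta)$. ∎

### B.3 Proof of Theorem 2

We will choose $\nu\in(0,1/4]$ small in terms of $L$. Given $\nu$, define
$$f(z)=\log_2(1+2z),\qquad g(z)=\tfrac12\log_2(1+2z/\epsilon),$$
with $\epsilon\in(0,1/2]$ chosen so that, for all $z\ge0$,
$$f(z)-g(z)\le2\nu^2z,\qquad f(z)\le\log_2(2/\nu^2)+2\nu^2z.\tag{6}$$
The first inequality holds for small $\epsilon$, because $f\le g$ on $[0,1/(2\epsilon)-1]$ and $f(z)/z\to0$. The second follows from $1+2z\le(2/\nu^2)(1+\nu^2z)$.

**Step 1. A random law and a competitor.** Assume $C\ge3$, and put
$$m=\lfloor(C-1)/2\rfloor\ge C/4,\qquad a=\nu r,\qquad u=a/m.$$
Form $m$ disjoint pairs from the classes $2,\dots,C$. In each pair, an independent fair coin selects one *active* class. Define $p$ and $q'$ as follows, giving zero to any unpaired class.

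| | class 1 | active class | inactive class |
|---|---|---|---|
| $p$ | $1-a$ | $u$ | $0$ |
| $q'$ | $1-a+\epsilon a/2$ | $(1-\epsilon)u$ | $\epsilon u/2$ |

Expectations below include the coins. Let $\tau=1-T_1$ and $z_c=T_c/u$, so that $m^{-1}\sum_{c\ge2}z_c=\tau/a$.

We bound $D(p,T)-D(q',T)$ using Appendix A.2. For $x\le1$, we have $\partial_x\varphi(x,T_1)\le1-\log_2(1+T_1)\le\tau$. Hence class 1 contributes at least $-\epsilon a\tau/2$. An active class $c$ contributes at least $\epsilon u(1-f(z_c))$. Its inactive partner $c'$ contributes at least $\epsilon u(g(z_{c'})-1/2)$. Writing $X_i=f(z_c)-g(z_{c'})$ for pair $i$, we obtain
$$D(p,T)-D(q',T)\ge\epsilon a\Big[\frac{1-\tau}2-\frac1m\sum_iX_i\Big].\tag{7}$$

**Step 2. Observed and unobserved pairs.** The number $n$ of pairs that appear among the labels is at most a $\operatorname{Bin}(k,a)$ variable. Since $ka\le4\nu m\le m$, we have $\mathbb E(n-4\nu m)_+\le\sqrt m$. For these pairs, use $X_i\le f(z_c)$ and the second inequality in (6).

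Now condition on the labels and on the randomness of $T$. The coins of the unobserved pairs remain independent and fair, since the likelihood does not involve them. For such a pair, (6) bounds the conditional mean of $X_i$ by $\nu^2(z_c+z_{c'})$. Its conditional variance is $O_\epsilon(z_c+z_{c'})$, because $\ln(1+z)\le\sqrt z$.

As $\mathbb E\tau/a\le L/\nu$, the centered sum over unobserved pairs has expected absolute value $O_{L,\nu}(\sqrt m)$. Put $\beta=4\nu\log_2(2/\nu^2)$. Then (7) becomes
$$D(p,T)-D(q',T)\ge\epsilon a(G-R),\qquad G=\frac{1-\tau}2-\beta-\frac{2\nu\tau}r,$$
where $R\ge0$ and $\mathbb ER=O_{L,\nu}(m^{-1/2})$.

**Step 3. Passing to the distance.** Let $S=d_{\rm JS}(p,T)+d_{\rm JS}(q',T)$. We have $S\ge d_{\rm JS}(p,q')\ge\sqrt{\epsilon a/2}$, so
$$\mathbb E[d_{\rm JS}(p,T)-d_{\rm JS}(q',T)]\ge\epsilon a\,\mathbb E[G/S]-\sqrt{2\epsilon a}\;\mathbb ER.\tag{8}$$

By faithfulness and Markov's inequality, the event $\tau\le\frac32\min\{1/2,Lr\}$ has probability at least $1/3$. On it, $G\ge1/8-\beta-3\nu L\ge1/10$ for small $\nu$. On it we also have $S\le2\sqrt{2(a+\tau)}\le4\sqrt{Lr}$, by (2).

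Outside this event, $\tau\ge3r/4\ge2a$. Subadditivity and (2) give $S^2\ge\varphi(a,\tau)\ge\tau/12$. Hence $G/S\ge-5\beta/\sqrt r-8\nu\sqrt\tau/r$ there. Since $\mathbb E\sqrt\tau\le\sqrt{Lr}$, a small enough $\nu=\nu(L)$ gives
$$\mathbb E[G/S]\ge\frac1{\sqrt r}\Big[\frac1{120\sqrt L}-5\beta-8\nu\sqrt L\Big]\ge\frac1{200\sqrt{Lr}}.$$

**Conclusion.** For $C\ge C_L$, the right side of (8) is at least $\sqrt{\kappa_Lr}$, for some $\kappa_L>0$. Fix coins for which the expected difference is at least this large. Any fit $q$ performs at least as well as $q'$, so the triangle inequality gives $d_{\rm JS}(p,q)\ge\sqrt{\kappa_Lr}$. By (2), $\|p-q\|_1\ge\kappa_Lr$. ∎

### B.4 Proof of Theorem 3

Put $\eta=(\ln C/k)^{2/3}$. We may assume that $\eta$ is below a small absolute constant, since otherwise the claim is trivial. Let $J$ be a uniform class, independent of the labels, and set
$$T=\epsilon\theta_k+(1-\epsilon)e_J,\qquad\epsilon=\eta k/C\le\eta.$$

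**Step 1. Linearizing the loss.** Let $\Psi(q)=\sum_c\psi(q_c,\epsilon\theta_{k,c})$. By (1), $\Psi(q)\le\psi(1,\epsilon)=O(\epsilon^{3/4})$. Monotonicity and subadditivity of $\psi$ give
$$0\le2-\Psi(q)-D(q,T)\le\psi(q_J,1).$$
Moreover, $\mathbb E\psi(q_J,1)\le\psi(1/C,1)=O(\ln C/C)$. Uniformly in $q$,
$$\mathbb E\,d_{\rm JS}(q,T)=\sqrt2-\mathbb E\Psi(q)/\sqrt8+O(\epsilon^{3/2}+\ln C/C).$$
Thus a fit $q$ maximizes the concave function $H=(\ln2)\,\mathbb E\Psi/\epsilon$ up to an additive $O(\sqrt\eta)$.

**Step 2. Locating the fit.** Put $p'_c=(1-\sqrt\eta)p_c+\sqrt\eta/C$ and $w=(q+p')/2$. Then $w_c\ge\max\{p_c/4,\ \sqrt\eta/(2C)\}$. We also have
$$\partial_cH(w)=\epsilon^{-1}\mathbb E\ln(1+\epsilon\theta_{k,c}/w_c),\qquad\epsilon\,\mathbb E\theta_{k,c}^2\le p_c(\epsilon p_c+\eta/C).$$
The inequalities $z-z^2/2\le\ln(1+z)\le z$ give $(1-3\sqrt\eta)p_c/w_c\le\partial_cH(w)\le p_c/w_c$. By concavity and $w-q=p'-w$,
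$$H(w)-H(q)\ge\langle\nabla H(w),p'-w\rangle\ge(1-4\sqrt\eta)\sum_c\frac{p_c^2}{w_c}-1.$$
The left side is at most $O(\sqrt\eta)$. By Cauchy-Schwarz, the sum is at least $1+\|p-w\|_1^2$. Hence $\|p-w\|_1=O(\eta^{1/4})$. Since $q-p=2(w-p)-(p'-p)$, we conclude that $\|q-p\|_1=O(\eta^{1/4})$. ∎

### B.5 Proof of Theorem 4

In this proof we rescale $\varphi$ to use natural logarithms. By homogeneity, we work with counts. Thus $N=k\theta_k$, $\lambda=kp$, and $q$ minimizes $\mathbb E\sqrt{D(q,N)}$ over $k\Delta$.

We will choose a large absolute constant $K\ge2$, and then $M\ge K^2+2$ large in terms of $K$. It suffices to rule out two classes, labeled 1 and 2, such that
$$x:=q_1\le\lambda_1-M,\qquad z:=q_2\ge\lambda_2+M.\tag{9}$$
Indeed, the entries of $q-\lambda$ then all lie below $M$ or all lie above $-M$. They sum to zero, so $\|q-\lambda\|_1\le2MC$.

Assume (9). Put $Q=x+z$ and $\rho=\lambda_1/(\lambda_1+\lambda_2)$. Then
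$$Q\rho-x=\frac{\lambda_1z-\lambda_2x}{\lambda_1+\lambda_2}\ge M.$$
Condition on the other counts. This fixes $n=N_1+N_2$, and
$$t:=N_1\sim\operatorname{Bin}(n,\rho),\qquad D=A_0+\varphi(x,t)+\varphi(z,n-t),$$
with $A_0\ge0$ fixed. If $n=0$, moving mass from $z$ to $x$ leaves $D$ unchanged. We show that one such move strictly decreases the conditional loss for every $n\ge1$ and $A_0$. Since $\lambda_1>0$, this contradicts optimality. Write $u=n/Q$.

#### Case 1: $x\ge K^2$

We move an infinitesimal amount. Put
$$m=\min\{x,z\}\ge K^2,\qquad v=xz/Q\in[m/2,m],\qquad y=t-ux\in[-ux,uz].$$
The right derivative of $\sqrt D$ along the move is $-G/2$, where
$$G=\frac{\ell(y)}{\sqrt{A+F(y)}},\qquad\ell(y)=\ln\Big(1+\frac y{(1+u)x}\Big)-\ln\Big(1-\frac y{(1+u)z}\Big),$$
$$A=A_0+\varphi(Q,n),\qquad F(y)=\varphi(x,ux+y)+\varphi(z,uz-y)-\varphi(Q,n).$$
If $D=0$, then $u=1$ and $y=0$, and a direct expansion gives $G=-v^{-1/2}$ instead.

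Homogeneity gives $F(0)=F'(0)=0$. Furthermore, $\ell'(0)=1/((1+u)v)$ and
$$F''(y)=\frac x{(ux+y)((1+u)x+y)}+\frac z{(uz-y)((1+u)z-y)}.\tag{10}$$

We must prove that $\mathbb EG>0$. Note that $G\le0$ for $y\le0$, and $G>0$ for $y>0$. Binomial laws have monotone likelihood ratios, so positivity of $\mathbb EG$ persists when $\rho$ increases. We may therefore lower $\rho$ until
$$\mathbb Ey=\delta:=K\min\{u,\sqrt u\}.$$
The variance of $y$ is then $\sigma^2=u(x+\delta/u)(z-\delta/u)/Q$. Since $\delta/u\le K\le m/2$, we have
$$um/4\le\sigma^2\le3um/2,\qquad\delta^2\le um\le4\sigma^2.\tag{11}$$

**(i) Suppose $u\le1/2$.** Both logarithms in $\ell$ have arguments at least $2/3$. Hence $\ell(y)=\ell'(0)[y+O(y^2/m)]$.

By (10), $F''(y)\le1/(ux+y)+1/(uz-y)$. Integrating twice gives
$$0\le F(y)\le t\ln\frac t{ux}+(n-t)\ln\frac{n-t}{uz}\le\frac{y^2}{uv}.$$
Also $A\ge Q/12$ by (2), and $|y|\le n$. Thus $F(y)/A=O(|y|/m)$, and
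$$G\ge\frac{\ell'(0)}{\sqrt A}\big[y-O(y^2/m)\big].$$
By (11), the bracket has expectation $Ku-O(u)$. This is positive for large $K$.

**(ii) Suppose $u>1/2$.** Define
$$B=\sqrt{\frac{2A}{F''(0)}},\qquad\gamma=\ell'(0)\sqrt{\frac2{F''(0)}},\qquad h(y)=\frac y{\sqrt{y^2+B^2}}.$$
If $B=0$, set $h(0)=-1$. In that case $\gamma=v^{-1/2}$, so $G=\gamma h$ at $y=0$ in all cases. We claim that
$$G\ge\gamma\Big[h(y)-O(1)\,\frac{y\,h(y)}{\sqrt u\,m}\Big].\tag{12}$$

- For $|y|\le um/2$, expanding $\ell$ and using (10) gives $G=\gamma h(y)[1+O(|y|/(um))]$. This implies (12).
- For $y>um/2$, we have $G>0$. The right side of (12) is negative if its constant is large enough.
- For $y<-um/2$, convexity bounds the absolute value of the first logarithm in $\ell$ by $|y|\ln(1+u)/(ux)$. The second is at most $|y|/((1+u)z)$. Hence $|\ell(y)|=O(\sqrt u)\,\ell'(0)|y|$. Convexity of $F$ gives
$$F(y)\ge\frac{2|y|}{um}F(-um/2)\ge\kappa F''(0)\,um|y|.$$
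Therefore $|G|\le O(\sqrt u)\,\gamma|h(y)|\sqrt{|y|/(um)}$. This implies (12), since $|y|/(um)>1/2$.

Let $R=\sqrt{\sigma^2+B^2}$. Concavity of $w\mapsto w/\sqrt{w+B^2}$ and (11) give $\mathbb E[y\,h(y)]=O(um/R)$.

The function $h$ is nondecreasing, has total variation $2$, and is $1/B$-Lipschitz when $B>0$. Let $Z$ be standard normal. By (3),
$$|\mathbb Eh(y)-\mathbb Eh(\delta+\sigma Z)|=O(\min\{1/\sigma,1/B\})=O(1/R).$$
For $0\le a\le\delta\le2\sigma$, the density of $a+\sigma Z$ is at least $\kappa/\sigma$ on $[-\sigma,\sigma]$. Consequently,
$$\frac d{da}\mathbb Eh(a+\sigma Z)\ge\frac\kappa\sigma\,[h(\sigma)-h(-\sigma)]=\frac{2\kappa}R.$$
As $\mathbb Eh(\sigma Z)=0$, we get $\mathbb Eh(y)\ge(\kappa\delta-O(1))/R$. Substituting in (12) gives
$$\mathbb EG\ge\gamma\sqrt u\,(\kappa K-O(1))/R.$$
This is positive for large $K$, which we now fix.

#### Case 2: $x<K^2$

We move one unit of mass. Let $D'$ be the new divergence, and put
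$$\Gamma=D-D',\qquad S(t)=\sqrt D+\sqrt{D'},\qquad J=K^2+1,\qquad\mu=n\rho\ge Mu.$$
We must prove that $\mathbb E[\Gamma/S]>0$. Since $z-1\ge Q/2$, convexity of $\varphi$ gives
$$\Gamma\ge\ln\Big(1+\frac t{x+1}\Big)-\ln\Big(1+\frac{n-t}{z-1}\Big)\ge\ln(1+t/J)-\ln(1+2u).\tag{13}$$

**(i) Suppose $u\le1/2$.** Both $D$ and $D'$ lie in $[A_0+Q/12,\ A_0+3Q/2]$. Thus $\max S\le5\min S$, and
$$\mathbb E[\Gamma/S]\ge\frac{\mathbb E\ln(1+t/J)-10u}{\max S}.$$
We have $\Pr(t\ge1)\ge\mu/2$ if $\mu\le1$. If $\mu\ge1$, the Paley-Zygmund inequality gives $\Pr(t\ge\mu/2)\ge1/8$. In both cases $\mathbb E\ln(1+t)\ge\kappa\ln(1+\mu)$. By concavity of the logarithm,
$$\mathbb E\ln(1+t/J)\ge\frac{\kappa\ln(1+Mu)}J\ge\frac{\kappa u\ln(1+M)}J.$$
This exceeds $10u$ for large $M$.

**(ii) Suppose $u>1/2$.** Now $\mu\ge M/2$. By (13), $\Gamma\ge-\mu$ always. For $t\ge\mu/2$, it gives $\Gamma\ge\ln(M/(8J))\ge1$.

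The triangle inequality and (2) give
$$S(t)\ge\sqrt{\varphi(x,x+1)}\ge\frac1{2\sqrt J},\qquad|S(t)-S(t')|\le2\sqrt{2|t-t'|}.$$
Let $S^*$ be the maximum of $S$ over $t\le2\mu$. On this range, $S^*/S(t)\le1+8\sqrt{J\mu}$. For large $M$, we have $\Pr(\mu/2\le t\le2\mu)\ge1/2$ and $\Pr(t<\mu/2)\le e^{-\mu/8}$. Therefore
$$S^*\,\mathbb E[\Gamma/S]\ge\tfrac12-\mu\big(1+8\sqrt{J\mu}\big)e^{-\mu/8}>0$$
for large $M$. This rules out (9). ∎

### B.6 Proof of Theorem 5

We first bound the error in Euclidean norm, and then sum the errors over the smaller classes. Both parts use the identity
$$|x|^{-1}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s|x|^2}\,ds.\tag{14}$$

**Lemma 1.** *Let $S=\sum_jX_j$ be a finite sum of independent centered vectors in $\mathbb R^C$ with $|X_j|\le1$. Every minimizer $q$ of $\mathbb E|S-q|$ satisfies $|q|=O(1)$.*

*Proof.* Let $\Sigma=\operatorname{Cov}S$ have eigenvalues $\mu_1\ge\mu_2\ge\dots$, and put $\sigma^2=\operatorname{tr}\Sigma$. We have $|q|\le\mathbb E|S-q|\le\mathbb E|S|\le\sigma$. Assume $q\ne0$, and put
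$$v=q/|q|,\qquad B_s=(I+2s\Sigma)^{-1},\qquad b_i=(1+2s\mu_i)^{-1}.$$

Let $Z\sim\mathcal N(0,\Sigma)$, and let $g$ be a standard Gaussian vector. Recall that $|x|=\sqrt{\pi/2}\,\mathbb E|\langle x,g\rangle|$. Differentiate this representation of $\mathbb E|q-S|$ from the left in direction $v$. By optimality, the derivative is at most zero. For each $g$, apply the first bound of (3) to $\langle S,g\rangle$. This bound also covers left limits, and hence ties. We obtain
$$\mathbb E\frac{\langle v,q-Z\rangle}{|q-Z|}\le O(1)\,\mathbb E_g\bigg[\frac{|\langle v,g\rangle|\sum_j\mathbb E_{X_j}|\langle X_j,g\rangle|^3}{(g^\top\Sigma g)^{3/2}}\bigg].\tag{15}$$

By (14) and Gaussian integration, the left side equals
$$\frac{|q|}{\sqrt\pi}\int_0^\infty s^{-1/2}\,(v^\top B_sv)\,(\det B_s)^{1/2}\,e^{-sq^\top B_sq}\,ds.$$
For $s\le\sigma^{-2}$, the last three factors are at least $1/3$, $1/e$ and $1/e$. The left side of (15) is therefore at least $\kappa|q|/\sigma$.

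For the right side, use $w^{-3/2}=(2/\sqrt\pi)\int_0^\infty s^{1/2}e^{-sw}ds$. Weighting the law of $g$ by $e^{-sg^\top\Sigma g}$ produces $(\det B_s)^{1/2}\mathcal N(0,B_s)$. Under $\mathcal N(0,B_s)$, Hölder's inequality gives, for $|a|\le1$,
$$\mathbb E\,|\langle v,g\rangle|\,|\langle a,g\rangle|^3\le3(a^\top B_sa)^{3/2}\le3\sqrt2\Big(a_1^2b_1^{3/2}+\sum_{i\ge2}a_i^2b_i\Big).$$
Here the coordinates refer to the eigenbasis of $\Sigma$. The right side of (15) is thus at most
$$O(1)\int_0^\infty s^{1/2}(\det B_s)^{1/2}\Big(\mu_1b_1^{3/2}+\sum_{i\ge2}\mu_ib_i\Big)ds.\tag{16}$$

Put $P(s)=\prod_{i\ge2}b_i^{1/4}\le1$. Since $b_1\le b_2\le\dots\le1$ and $\sum_{i\text{ odd}}\mu_i\ge\sigma^2/2$,
$$(\det B_s)^{1/2}\le P(s)\prod_{i\text{ odd}}b_i^{1/2}\le P(s)(1+s\sigma^2)^{-1/2}.$$
Moreover, $\int_0^\infty\mu_1b_1^{3/2}ds=1$ and $P\sum_{i\ge2}\mu_ib_i=-2P'$. The integral in (16) is therefore at most $3/\sigma$. Comparing the two sides of (15) proves the lemma. ∎

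Now order the classes so that $\lambda=kp$ is nonincreasing. Put
$$V=\sum_{c\ge2}\lambda_c,\qquad U=\sum_{c\ge10}\lambda_c,\qquad Z(s)=\mathbb Ee^{-s|N-q|^2}.$$

**Lemma 2.** *For all $q\in\mathbb R^C$ and $0<s\le1$,*
$$Z(s)=O\big((1+sV)^{-1/2}(1+sU)^{-2}\big).$$

*Proof.* Let $\Pi_\mu$ be Poisson with mean $\mu$. We first show that, for all real $\xi$,
$$\mathbb Ee^{-s(\Pi_\mu-\xi)^2}\le(1+\kappa s\mu)^{-1/2}.\tag{17}$$
Each atom of $\Pi_\mu$ has mass at most $\mu^{-1/2}$. The left side is thus at most $\mu^{-1/2}(1+\sqrt{\pi/s})\le3(s\mu)^{-1/2}$. This proves (17) when $s\mu\ge18$.

Otherwise, write $e^{-sw^2}=\mathbb Ee^{i\sqrt{2s}\,gw}$ with $g$ standard normal. This bounds the left side by $\mathbb E\exp(-\mu(1-\cos(\sqrt{2s}\,g)))$. The event $1\le|g|\le2$ has probability at least $1/4$, and on it $1-\cos(\sqrt{2s}\,g)\ge s/3$. The expectation is therefore at most $1-(1-e^{-s\mu/3})/4\le1-\kappa s\mu$. This gives (17).

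The even-indexed classes have total probability $\rho\le1/2$. Compare the joint law of their counts with that of independent Poisson variables of the same means. At a count vector with sum $n$, the ratio of the two mass functions is
$$\frac{\Pr(\Pi_{k(1-\rho)}=k-n)}{\Pr(\Pi_k=k)}=O(1).$$
Hence $Z(s)=O(1)\prod_{c\text{ even}}(1+\kappa s\lambda_c)^{-1/2}$.

Split the even indices into their five residue classes modulo 10. By monotonicity, the residue class of $2$ has total mean at least $V/10$. Each of the other four has total mean at least $U/10$. Apply $\prod(1+w_c)\ge1+\sum w_c$ within each residue class. ∎

*Proof of Theorem 5.* Projection onto $k\Delta$ strictly decreases the objective at any point outside it. Thus minimizing over $k\Delta$ or over $\mathbb R^C$ gives the same points. Let $q$ be a minimizer, and put $x=N-q$. Lemma 1, applied to the vectors $(e_{Y_j}-p)/\sqrt2$, gives
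$$|q-\lambda|=O(1).\tag{18}$$

**Step 1. A maximum principle.** Fix $0<s\le1$. Let $f(x)=e^{-s|x|^2}$ and $a_c=\mathbb Ef(x+e_c-e_{Y_k})$. Since the labels are i.i.d.,
$$Z(s)=\sum_cp_ca_c,\qquad\mathbb E[N_cf(x)]=\lambda_ca_c.$$
The Hessian of $f$ at $\xi$ has norm $O(se^{-s|\xi|^2/2})$. Also $|\xi|^2\ge|x|^2/2-2$ whenever $|\xi-x|\le\sqrt2$. Taylor's theorem therefore gives
$$a_c-a_{c'}=-2s\,\mathbb E[(x_c-x_{c'})f(x)]+O(sZ(s/4)).$$
Substitute $\mathbb E[x_cf(x)]=\lambda_c(a_c-Z(s))+(\lambda_c-q_c)Z(s)$ and use (18). This yields
$$a_c-a_{c'}+2s\big[\lambda_c(a_c-Z(s))+\lambda_{c'}(Z(s)-a_{c'})\big]=O(sZ(s/4)).$$
Choose $c$ to maximize $a_c$ and $c'$ to minimize it. The bracket is then nonnegative, because $Z(s)$ is an average of these numbers. Consequently,
$$\max_c|a_c-Z(s)|=O(sZ(s/4)).\tag{19}$$

**Step 2. Optimality in the smaller classes.** Let $A=\{c\ge10:q_c>\lambda_c\}$. Decrease all coordinates of $q$ in $A$ at unit rate. The right derivative of $|N-q|$ is $\zeta=x(A)/|x|$ if $x\ne0$, and $\zeta=\sqrt{\#A}$ if $x=0$. Optimality gives $\mathbb E\zeta\ge0$.

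Let $W=\pi^{-1/2}\int_0^1s^{-1/2}e^{-s|x|^2}ds$. For $x\neq0$, (14) gives $0\le|x|^{-1}-W\le e^{-|x|^2}/|x|$. Only observed classes can have $x_c>0$, so $x(A)\le N(A)|x|$. If $x=0$, every class in $A$ is observed, so $\sqrt{\#A}\le N(A)$. In both cases,
$$\zeta\le x(A)W+N(A)e^{-|x|^2}.$$
Take expectations, and apply (19) and then Lemma 2:
$$\begin{aligned}
(q(A)-\lambda(A))\,\mathbb EW&\le\mathbb E[(N(A)-\lambda(A))W]+\mathbb E[N(A)e^{-|x|^2}]\\
&\le O(U)\Big[\int_0^1s^{1/2}Z(s/4)\,ds+Z(1/4)\Big]\\
&=O\big((1+V)^{-1/2}\big).
\end{aligned}$$
The last step uses $s/(1+sV)\le1/(1+V)$ and $\int_0^\infty U(1+sU)^{-2}ds\le1$.

**Conclusion.** By (18), $\mathbb E|x|^2\le k(1-p_1^2)+O(1)\le2V+O(1)$. Jensen's inequality then gives $\mathbb EW\ge\kappa(1+V)^{-1/2}$. Hence $q(A)-\lambda(A)=O(1)$. Using (18) for the first nine classes,
$$\|q-\lambda\|_1=2\sum_c(q_c-\lambda_c)_+=O(1).\qquad∎$$
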